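\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\eps}{\varepsilon}

\title{The Minimal Penalty for Order Selection under Non-Identifiability and Dependence, without a Bound on the Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the smallest penalty that makes least squares order selection consistent for every uniformly analytic sequence of regression classes when the number of candidates is unbounded. No class has to be identified. The design is stable, and the errors are martingale differences with $2+\delta$ moments and conditional variance at most $\sigma^2$. A penalty of $c\log\log n$ per parameter with $c>2\sigma^2$ selects the true order for all large $n$, almost surely, even if the criterion is minimized over all orders. The constant is exact: if $c<2\sigma^2$ and the number of candidates diverges, however slowly, then consistency in probability fails for some such sequence of classes. It follows that the Hannan--Quinn criterion and BIC need no prior bound on the order to be strongly consistent for mixtures of experts, smooth transition regressions and one-hidden-layer perceptrons.
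\end{abstract}

\noindent Key words and phrases: Model order selection; Minimal penalty; Hannan--Quinn criterion; Non-identifiability; Martingale differences; Law of the iterated logarithm.

\section{Introduction}
A regression model with too many regimes, experts or hidden units reproduces the true regression function in many ways. Redundant components can be switched off or duplicated, and they can cancel one another to high order. The quadratic expansions that justify information criteria then break down. For linear autoregressions of bounded order, \citet{hq} showed that the threshold for strong consistency is a penalty of $2\log\log n$ per parameter. It is not clear that this threshold, or even the parameter count, keeps any meaning in a long list of non-identified models.

The comparison of two fixed models is well understood. Limit laws under loss of identifiability are given by \citet{dg} and \citet{ls} for the likelihood ratio and by \citet{ryn16} for the sum of squares, and \citet{watanabe} treats a general analytic model by resolution of singularities. Consistent selection among finitely many orders is proved by \citet{keribin} for mixtures and by \citet{ryn12} for perceptrons. These results do not control how overfitting grows with the order.

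Less is known when there is no bound on the order. For Markov chains, \citet{cs} prove that BIC is consistent, and \citet{vh} studies penalties of order $\log\log n$. For i.i.d.\ observations, \citet{gvh} obtain strong consistency with such penalties from a local bracketing entropy bound that is uniform in the order. They verify that bound for location mixtures. Their critical constant is not identified, and they point out that it may depend on the true density.

The closest work, and our starting point, is \citet{mendes}, on penalized least squares with martingale difference errors. Its main theorem asserts consistency in probability under an exponential moment and a linear representation of the overfitted classes. The number of candidates must grow more slowly than a power of the penalty, which in its examples means $o(\log n)$ candidates for BIC. That paper leaves open strong consistency, the $\log\log n$ rate, and the case of perceptrons.

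This note answers the three questions for analytic classes and finds the constant. We show that (i) the Hannan--Quinn penalty is strongly consistent with no restriction on the number of candidates, no identifiability or linear representation assumption, and only $2+\delta$ moments; and (ii) no smaller constant works for all such classes, even for consistency in probability, once the number of candidates diverges. Besides analyticity we add a stability condition on the regressors, and we show that some such condition is unavoidable.

The constant has a simple explanation. At the accuracy that matters for $n$ observations, an analytic model with $k$ parameters is a polynomial of degree about $\log n$ in those parameters. However singular it is, such a model leaves the truth in at most about $(\log n)^k$ distinguishable directions. The best of them lowers the sum of squares by at most about $2\sigma^2k\log\log n$.

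Section~\ref{main} gives the assumptions and the two theorems. Section~\ref{example} treats the three model classes, and Section~\ref{discussion} discusses what remains open. The proofs are in Section~\ref{s:proof} and the appendix.

\section{Main Result}\label{main}
Let $(\Z_i)_{i\ge0}$ be a filtration, and suppose that
\[
Y_i=f_0(X_i)+U_i,
\]
where $X_i\in\R^q$ is $\Z_{i-1}$-measurable and $U_i$ is $\Z_i$-measurable. Thus $X_i$ may contain lagged responses. We model $f_0$ on a compact box, rescaled to $\X=[-1,1]^q$, and put $I_i=1\{X_i\in\X\}$. With bounded regressors one takes a box that contains them, so that $I_i\equiv1$. With unbounded regressors, the observations outside the box are left out of the criterion.

The candidate classes are $\F_m=\{f_m(\cdot;\theta):\theta\in\Theta_m\}$, $m\ge1$. Here $\Theta_m\subset[-1,1]^{k_m}$ is compact and nonempty, and $1\le k_1<k_2<\cdots$ are the numbers of parameters. The classes are usually nested, but we do not use this. On $\X$, the function $f_0$ belongs to $\F_{m_0}$. Define
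\[
\RSS_n(m)=\min_{\theta\in\Theta_m}\sum_{i=1}^nI_i\{Y_i-f_m(X_i;\theta)\}^2,\qquad
\widehat m_n=\mathop{\arg\min}_{1\le m\le\bar m_n}\{\RSS_n(m)+a_nk_m\},
\]
with ties broken in favour of the smaller order. The sequences $a_n>0$ and $\bar m_n$ are nonrandom, and $\bar m_n=\infty$ is allowed. When $I_i\equiv1$, this is the estimator of \citet{mendes}.

For $\rho>0$ let $\Omega_\rho=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,[-1,1])<\rho\}$. We write $\|\cdot\|_\infty$ for the supremum norm on $\X$ and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

\begin{assumption}[Uniform Analyticity]\label{a:an}
There are $\rho,B>0$ and $\beta\ge0$ such that every $f_m$ is the restriction of a holomorphic function of $(x,\theta)\in\Omega_\rho^{q+k_m}$ that is real at real points and bounded in modulus by $Bk_m^\beta$.
\end{assumption}

\begin{assumption}[Errors]\label{a:err}
There are $\sigma,\delta,K>0$ such that, almost surely for every $i$,
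\[
\E[U_i|\Z_{i-1}]=0,\qquad \E[U_i^2|\Z_{i-1}]\le\sigma^2,\qquad \E[|U_i|^{2+\delta}|\Z_{i-1}]\le K.
\]
\end{assumption}

\begin{assumption}[Stable Design]\label{a:des}
There is a nonrandom finite measure $\mu\ne0$ on $\X$ with the following properties.
\begin{enumerate}
\item For every $A>0$, almost surely for all large $n$, every polynomial $p$ on $\R^q$ of degree at most $A\log n$ satisfies
\[
\Big|\sum_{i=1}^nI_i\,p(X_i)^2-n\|p\|_\mu^2\Big|\le(\log n)^{-A}\big(n\|p\|_\mu^2+\|p\|_\infty^2\big).
\]
\item If $m<m_0$ and $f\in\F_m$, then $\|f-f_0\|_\mu>0$.
\end{enumerate}
\end{assumption}

Part 2 says that $m_0$ is the smallest correct order. Part 1 is a law of large numbers that does not involve the classes $\F_m$.

\begin{proposition}\label{p:des}
Assumption~\ref{a:des}(1) holds in each of the following cases.
\begin{enumerate}
\item[(a)] $(X_i)$ is strictly stationary and strongly mixing at a geometric rate, and $\mu$ is the law of $X_1$ restricted to $\X$. For every $\gamma>0$ and all small $t>0$, each ball of radius $t$ centred in the support of $\mu$ has $\mu$-measure at least $\exp(-t^{-\gamma})$.
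\item[(b)] $\mu$ dominates a positive multiple of Lebesgue measure on $\X$. For some $\kappa>0$, almost surely $\sup_h|n^{-1}\sum_{i\le n}I_ih(X_i)-\int h\,d\mu|=O(n^{-\kappa})$, where $h$ ranges over the $1$-Lipschitz functions with $\|h\|_\infty\le1$.
\end{enumerate}
\end{proposition}

The condition on balls in (a) holds if their measure is at least a power of $t$, so it allows dummy variables as well as densities bounded away from zero. Case (b) needs neither stationarity nor mixing, and it allows deterministic regressors.

\begin{theorem}\label{t:main}
Under Assumptions~\ref{a:an}--\ref{a:des}, almost surely,
\begin{equation}\label{e:lil}
\limsup_{n\to\infty}\ \sup_{m>m_0}\ \frac{\RSS_n(m_0)-\RSS_n(m)}{(k_m-k_{m_0})\log\log n}\le2\sigma^2 .
\end{equation}
Suppose also that $a_n/n\to0$ and that $m_0\le\bar m_n\le\infty$ for all large $n$.
\begin{enumerate}
\item If $\liminf_na_n/\log\log n>2\sigma^2$, then almost surely $\widehat m_n=m_0$ for all large $n$.
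\item If the $f_m$ are polynomials in $\theta$ of degree bounded in $m$, then $a_n\to\infty$ is enough for $\Pr(\widehat m_n=m_0)\to1$.
\end{enumerate}
\end{theorem}

The threshold in part 1 does not depend on $f_0$, the classes, the design or the number of regressors. It is exceeded by the penalty $a_n=\frac12\log n$ of \citet{mendes}, whatever the value of $\sigma$. One might expect part 2 to extend to all analytic classes, at least when $\bar m_n$ grows slowly enough. The next theorem shows that it does not.

\begin{theorem}\label{t:low}
Let the $X_i$ be uniform on $[-1,1]$ and the $U_i$ be $N(0,\sigma^2)$, all independent, and let $f_0=0$. Call a sequence of classes admissible if it is nested, satisfies Assumption~\ref{a:an}, and has $k_m=m$ and $m_0=1$.
\begin{enumerate}
\item Let $\bar m_n\to\infty$ and $\liminf_na_n/\log\log n<2\sigma^2$. There is an admissible sequence for which $\liminf_n\Pr(\widehat m_n=m_0)=0$.
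\item There is one admissible sequence for which $\widehat m_n\to\infty$ in probability whenever $\limsup_na_n/\log\log n<2\sigma^2$ and $\bar m_n\ge(\log n)^\gamma$ for some $\gamma>0$.
\end{enumerate}
\end{theorem}

With a diverging number of candidates, weak and strong consistency over all analytic classes therefore have the same threshold. The usual logarithmic form of the criterion attains it without knowledge of $\sigma$.

\begin{corollary}[Hannan--Quinn and BIC penalties]\label{c:hq}
Let Assumptions~\ref{a:an}--\ref{a:des} hold with $\E[U_i^2|\Z_{i-1}]=\sigma^2$, and put $n'=\sum_{i\le n}I_i$. Suppose that $a_n/n\to0$ and $\liminf_na_n/\log\log n>2$. Then, almost surely for all large $n$, the order $m_0$ is the unique minimizer of $n'\log\RSS_n(m)+a_nk_m$ over $\{m:k_m\le n\}$.
\end{corollary}

\begin{remark}\label{r:lw}
Assumption~\ref{a:des}(1) cannot be dropped, even for two linear classes and bounded errors. We use a design from \citet{lw}. Let the $U_i$ be independent random signs, $x_1=0$ and $x_{i+1}=\bar x_i+\bar U_i$, where bars denote running means. The centred sums of squares and products are
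\[
S_{xx}=\sum_{i<n}\tfrac{i}{i+1}\bar U_i^2,\qquad S_{xU}=-S_{xx}+\sum_{i<n}\tfrac{i}{i+1}\bar U_iU_{i+1}.
\]
We have $\E S_{xx}\sim\log n$. Both sums have variance $O(\log n)$; for the first, use $0\le\operatorname{Cov}(\bar U_i^2,\bar U_j^2)\le2/j^2$ for $i\le j$. So, when $f_0=0$, the fitted slope tends to $-1$ in probability, and fitting it lowers the sum of squares by $S_{xU}^2/S_{xx}=(1+o_P(1))\log n$.

Moreover $\sup_i|x_i|\le1+\sum_i|\bar U_i|/(i+1)$, which has mean less than $3$. Let $X_i$ be $x_i$ clipped to $[-6,6]$. Then $X_i=x_i$ for all $i$ with probability at least $1/2$. Compare the constants with the affine functions, all coefficients lying in $[-13,13]$. Every penalty $a_n=o(\log n)$ prefers the larger class with probability at least $1/2-o(1)$. This example meets the stated hypotheses of \citet[Theorem 1]{mendes}, so for such penalties that theorem also needs a condition on the design.
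\end{remark}

\section{Examples}\label{example}
In this section each scalar parameter ranges over a compact interval, taken from a finite list that does not depend on $m$, and is rescaled to $[-1,1]$. Further closed constraints may be imposed. All parameters are estimated, including those of the first $m_0$ components. Only Assumption~\ref{a:an} has to be checked.

\subsection{Mixtures of experts}
With $\tilde x=(1,x')'$, the softmax-gated model \citep{jacobs} with generalized linear experts is
\begin{equation}\label{e:moe}
f_m(x;\theta)=\frac{\sum_{j=1}^me^{\nu_j'\tilde x}\,h(\eta_j'\tilde x)}{\sum_{j=1}^me^{\nu_j'\tilde x}} .
\end{equation}
The inverse link $h$ is real analytic on $\R$, as it is for Gaussian, Bernoulli and Poisson experts. It therefore has a bounded holomorphic extension near each compact interval. Each of $\eta_j'\tilde x$ and $\nu_j'\tilde x$ involves only $2q+1$ variables. Hence there is $\rho>0$, independent of $m$, such that $|h(\eta_j'\tilde x)|\le C$ and $|\operatorname{Im}\nu_j'\tilde x|\le\pi/3$ on $\Omega_\rho^{q+k_m}$. The real part of the denominator is then at least $\frac12\sum_j|e^{\nu_j'\tilde x}|$, and $|f_m|\le2C$.

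\subsection{Multiple-regime smooth transition regressions}
Let $s$ be a coordinate of $x$ and $G(z)=(1+e^{-z})^{-1}$. The multiple-regime version of the model of \citet{lst} is
\begin{equation}\label{e:str}
f_m(x;\theta)=\phi_0'\tilde x+\sum_{j=1}^{m-1}\phi_j'\tilde x\;G\big(\lambda_j(s-\tau_j)\big).
\end{equation}
For $|\operatorname{Im}z|\le\pi/2$ we have $\operatorname{Re}(1+e^{-z})\ge1$, so $|G(z)|\le1$. For a small $\rho$ independent of $m$, it follows that $f_m$ is holomorphic and bounded by $Cm$. Assumption~\ref{a:an} allows this growth, so the joint bound on $\sum_j|\phi_j|$ imposed by \citet{mendes} is not needed. The same estimates cover the mixture gating of that paper, which multiplies and adds logistic terms, when its core gating is a softmax.

\subsection{Perceptrons with one hidden layer}
For an activation $h$ that is real analytic on $\R$, such as $\tanh$, let
\begin{equation}\label{e:mlp}
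f_m(x;\theta)=c_0+\sum_{j=1}^mc_j\,h(w_j'\tilde x).
\end{equation}
As for the experts above, $|f_m|\le Cm$ on $\Omega_\rho^{q+k_m}$ for a fixed $\rho$. The output weights may vanish or have either sign, and hidden units may coincide. These three estimates prove the following.

\begin{proposition}[Order selection for experts, regimes and hidden units]
The classes \eqref{e:moe}, \eqref{e:str} and \eqref{e:mlp} satisfy Assumption~\ref{a:an}. Under Assumptions~\ref{a:err} and~\ref{a:des}, Theorem~\ref{t:main}(1) applies to each of them with $\bar m_n=\infty$. If the conditional variance is constant, so does Corollary~\ref{c:hq}.
\end{proposition}

\section{Discussion}\label{discussion}
The number $2\sigma^2$ arises twice in the proof. For a fixed order it comes from the law of the iterated logarithm, and it bounds the total overfit whatever the number of parameters. For growing orders it comes from counting directions, and it is a cost per parameter. The second effect occurs at typical sample sizes, which is why Theorem~\ref{t:low} concerns convergence in probability.

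The constant is exact for the collection of all uniformly analytic sequences of classes. A particular sequence, such as \eqref{e:str}, may allow a smaller one, and we do not determine it. Nor do we treat the boundary case $\liminf a_n/\log\log n=2\sigma^2$. Our hypotheses do not contain those of \citet{mendes}, which allow non-analytic classes. Threshold models, unbounded transition slopes, and untrimmed criteria with unbounded regressors are also outside our scope.

\section{Proof of the main results}\label{s:proof}
We rely on three published results. Below, $C$ denotes a constant that may change from line to line. It does not depend on $n$, $m$, $\theta$, or the quantities $T$ and $\eps$ introduced later.

\begin{theorem}[{\citealp[Theorem 1.6]{freedman}}]\label{t:fr}
Let $(M_n)_{0\le n\le T}$ be a real martingale with $M_0=0$, increments bounded by $R$ in absolute value, and sum of conditional variances at most $v$. Then $\Pr(\max_nM_n\ge x)\le\exp\{-x^2/(2v+2Rx)\}$ for $x>0$. In particular, the probability is at most $e^{-t}$ for $x=\sqrt{2vt}+2Rt$.
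\end{theorem}

\begin{theorem}[{\citealp[Theorem 3]{warren}}]\label{t:wa}
If $s\ge k$, then $s$ real polynomials of degree at most $D\ge1$ on $\R^k$ take at most $(4eDs/k)^k$ sign vectors in $\{-1,1\}^s$.
\end{theorem}

\begin{theorem}[{Hironaka; see \citealp[Section 4]{bm}}]\label{t:hi}
Let $\Phi\not\equiv0$ be real analytic on a connected open set $O\subset\R^k$. There are a real analytic manifold $\mathcal M$ and a proper surjective analytic map $\pi:\mathcal M\to O$ with the following property. Each point of $\mathcal M$ is the origin of local coordinates $u$ in which $\Phi(\pi(u))$ is a monomial times a nonvanishing analytic function.
\end{theorem}

The next three lemmas are deterministic. They and the two propositions after them are proved in the appendix. The first is the classical summation of a Taylor series through a conformal map. What matters is that its rate does not depend on the number of variables.

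\begin{lemma}\label{l:app}
There is $r=r(\rho)\in(0,1)$ with the following property. If $F$ is holomorphic on $\Omega_\rho^d$, real at real points and bounded by $B'$, then for every $D$ there is a real polynomial $P$ of total degree at most $D$ with $\sup_{[-1,1]^d}|F-P|\le B'r^{D+1}/(1-r)$. If $F$ is a polynomial of degree at most $d_0$ in some of its variables, so is $P$.
\end{lemma}

The second lemma combines Theorem~\ref{t:wa} with the random separation argument of \citet{dudley}. \citet{zk} give related covering bounds, which contain a further term depending on the ambient dimension. A set is \emph{$\eta$-separated} if its points are at mutual distance at least $\eta$.

\begin{lemma}\label{l:ent}
Let $P$ be a polynomial map of degree at most $D\ge1$ from $\R^k$ to a Euclidean space. Let $0<\eta\le1$ and $R=90D/\eta$. An $\eta$-separated subset of $\{P(\theta)/\|P(\theta)\|:P(\theta)\ne0\}$ has at most $(2R\log R)^k$ points.
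\end{lemma}

Write $g_{m,\theta}=f_m(\cdot;\theta)-f_0$. The third lemma follows the derivation of the standard form of a singular model in \citet{watanabe}. We use it only for finitely many orders at a time.

\begin{lemma}\label{l:cpt}
For each $m$, the set $\{g_{m,\theta}/\|g_{m,\theta}\|_\mu:\theta\in\Theta_m,\ \|g_{m,\theta}\|_\mu>0\}$ is totally bounded in $L^2(\mu)$.
\end{lemma}

We measure overfitting by
\[
\Delta_n(m)=\sum_{i\le n}I_iU_i^2-\RSS_n(m)=\max_{\theta\in\Theta_m}\Lambda_n(g_{m,\theta}),\qquad
\Lambda_n(g)=\sum_{i\le n}I_i\{2U_ig(X_i)-g(X_i)^2\}.
\]
Note that $\Delta_n(m_0)\ge0$. Fix $\eps\in(0,1/4)$, let $T$ run through the large members of the sequence $\lfloor(1+\eps)^j\rfloor$, and put
\[
L=\log T,\qquad \ell=\log L,\qquad J_T=\{n:(1-\eps)T\le n\le T\}.
\]
The blocks $J_T$ cover all large integers. \emph{Eventually} means almost surely for all large $T$ in this sequence. By the Borel--Cantelli lemma, a statement that fails with probability $O(L^{-1-\eps})$ holds eventually. For example, Markov's inequality gives $\sum_{i\le T}U_i^2\le T^2$ eventually.

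Take $D=\lceil c_*L\rceil$ with a large constant $c_*$. By Lemma~\ref{l:app}, there are polynomials $p_{m,\theta}(x)$ of total degree at most $D$ in $(x,\theta)$ such that
\begin{equation}\label{e:app}
\|g_{m,\theta}-p_{m,\theta}\|_\infty\le T^{-2\beta-3},\qquad\|p_{m,\theta}\|_\infty\le Ck_m^\beta\qquad(k_m\le T^2,\ \theta\in\Theta_m).
\end{equation}
Eventually, for all these $m$ and $\theta$ and all $n\le T$,
\begin{equation}\label{e:rep}
|\Lambda_n(g_{m,\theta})-\Lambda_n(p_{m,\theta})|\le T^{-2\beta-3}\big(2T^{3/2}+CT^{1+2\beta}\big)\le1 .
\end{equation}
Let $\Pol$ be the space of polynomials in $x$ of degree at most $D$, and $N\le CL^q$ its dimension. John's ellipsoid theorem gives a Euclidean norm $|\cdot|$ on $\Pol$ with
\begin{equation}\label{e:john}
|p|\le\|p\|_\infty\le\sqrt N\,|p| .
\end{equation}
The first proposition disposes of very large models. It does not use Assumption~\ref{a:des}.

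\begin{proposition}\label{p:big}
Eventually, for all $n\le T$ and all $m$, we have $\Delta_n(m)\le2L^{q+3}$ if $k_m\le T^2$, and $\Delta_n(m)\le2k_m$ if $k_m>L^{q+3}$.
\end{proposition}

For the remaining models we give $\Pol$ the nonrandom inner product $\langle\cdot,\cdot\rangle_T$ with norm
\[
\|p\|_T^2=T\|p\|_\mu^2+\lambda|p|^2,\qquad\lambda=L^{-2\beta(q+3)-1}.
\]
By \eqref{e:app} and \eqref{e:john},
\begin{equation}\label{e:ridge}
\lambda|p_{m,\theta}|^2\le C/L\qquad(k_m\le L^{q+3},\ \theta\in\Theta_m).
\end{equation}
The second proposition replaces the noise by a martingale with nearly Gaussian tails. Put $b=L^{-q-4}$ and $\psi(t)=\sigma\sqrt{2(1+\eps)t}+4bt$.

\begin{proposition}\label{p:mg}
For each large $T$ there is a $\Pol$-valued martingale $(M_n)_{0\le n\le T}$, with $M_0=0$, such that:
\begin{enumerate}
\item[(a)] $\Pr\{\max_n\langle v,M_n\rangle_T>\|v\|_T\,\psi(t)\}\le e^{-t}$ for each nonrandom $v\in\Pol$ and $t>0$;
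\item[(b)] eventually, for all $n\in J_T$ and $p\in\Pol$,
\[
\Lambda_n(p)\le2\langle p,M_n\rangle_T+2\|p\|_T-(1-2\eps)\|p\|_T^2+\lambda|p|^2 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{t:main}]
\emph{Step 1: chaining.} Let $V$ be a nonrandom subset of the unit sphere of $(\Pol,\|\cdot\|_T)$. Put
\[
W(V)=\max_{0\le n\le T}\ \sup_{v\in V}\ \langle v,M_n\rangle_T\ge0,
\]
and let $H_s=H_s(V)$ be the logarithm of the largest size of an $\eps2^{-s}$-separated subset of $V$. For empty $V$ set both equal to zero. We claim that, with probability at least $1-2e^{-t}$,
\begin{equation}\label{e:chain}
W(V)\le\psi(H_0+t)+3\eps\sum_{s\ge1}2^{-s}\psi(2H_s+s+t).
\end{equation}
Fix a largest separated subset for each $s\ge0$, and let $v_s$ be its nearest point to $v\in V$. Then $v=v_0+\sum_{s\ge1}(v_s-v_{s-1})$. There are at most $e^{H_0}$ values of $v_0$. There are at most $e^{2H_s}$ values of $v_s-v_{s-1}$, each of norm at most $3\eps2^{-s}$. Proposition~\ref{p:mg}(a) and a union bound give \eqref{e:chain}, with failure probability at most $\sum_{s\ge0}e^{-s-t}\le2e^{-t}$.

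Now combine \eqref{e:rep}, \eqref{e:ridge} and Proposition~\ref{p:mg}(b). Eventually, for all $n\in J_T$, $k_m\le L^{q+3}$ and $\theta\in\Theta_m$,
\begin{equation}\label{e:quad}
\Lambda_n(g_{m,\theta})\le2\{W(V)+1\}\|p_{m,\theta}\|_T-(1-2\eps)\|p_{m,\theta}\|_T^2+2\le\frac{\{W(V)+1\}^2}{1-2\eps}+2,
\end{equation}
provided that $p_{m,\theta}=0$ or $p_{m,\theta}/\|p_{m,\theta}\|_T\in V$.

\emph{Step 2: a bound that is uniform in the order.} Let $k=k_m\le L^{q+3}$ and
\[
V_m=\{p_{m,\theta}/\|p_{m,\theta}\|_T:\theta\in\Theta_m,\ p_{m,\theta}\ne0\}.
\]
The map $\theta\mapsto p_{m,\theta}$ is polynomial of degree at most $D$, and $\log D=\ell+O(1)$. For $T$ beyond a threshold that does not depend on $m$, Lemma~\ref{l:ent} gives
\[
H_0(V_m)\le(1+\eps)k\ell,\qquad H_s(V_m)\le2k\log(90D2^s/\eps)\le3k\ell+2ks .
\]
Take $t=(1+\eps)\ell+k$. For large $T$ we have $H_0+t\le(1+2\eps)(k+1)\ell$, and $2H_s+s+t\le14sk\ell$ for $s\ge1$. The linear parts of $\psi$ contribute at most $Cbk\ell\le C\ell/L$ to \eqref{e:chain}. The square root parts of the series contribute at most $C\eps\sigma\sqrt{k\ell}$. The $k_m$ are distinct positive integers, so the failure probabilities add up to at most $2L^{-1-\eps}$. Hence, eventually,
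\begin{equation}\label{e:W}
W(V_m)+1\le(1+C\eps)\,\sigma\sqrt{2(k_m+1)\ell}\qquad\text{for all $m$ with }k_m\le L^{q+3}.
\end{equation}
Insert this in \eqref{e:quad}, and use Proposition~\ref{p:big} for $k_m>L^{q+3}$. Since $\ell\sim\log\log n$ on $J_T$, letting $\eps\downarrow0$ along a sequence gives
\begin{equation}\label{e:unif}
\limsup_{n\to\infty}\ \sup_{m\ge1}\ \frac{\Delta_n(m)}{(k_m+1)\log\log n}\le2\sigma^2\quad\text{almost surely.}
\end{equation}

\emph{Step 3: a better bound for a fixed order.} Fix $m$. Let $V_m'\subset V_m$ consist of the directions of those $p_{m,\theta}$ with $\|p_{m,\theta}\|_T\ge1$. We show that $H_0(V_m')$ stays bounded as $T\to\infty$.

The map $p\mapsto(\sqrt T\,p,\sqrt\lambda\,p)$ is an isometry from $(\Pol,\|\cdot\|_T)$ into $L^2(\mu)\oplus(\Pol,|\cdot|)$. By \eqref{e:app} and \eqref{e:ridge}, it sends $p_{m,\theta}$ to a point within $CL^{-1/2}$ of $(\sqrt T\,g_{m,\theta},0)$. If $\|p_{m,\theta}\|_T\ge1$ and $T$ is large, then $\|g_{m,\theta}\|_\mu>0$ and the normalized vectors are within $2CL^{-1/2}$ of each other. So an $\eps$-separated subset of $V_m'$ yields an $\eps/2$-separated subset, of the same size, of the set in Lemma~\ref{l:cpt}. That set is totally bounded and does not depend on $T$.

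Apply \eqref{e:chain} to $V_m'$ with $t=(1+\eps)\ell$, using $H_s(V_m')\le H_s(V_m)$ for $s\ge1$. Eventually,
\[
W(V_m')+1\le(1+C\eps\sqrt{k_m})\,\sigma\sqrt{2\ell}.
\]
When $\|p_{m,\theta}\|_T\ge1$, use \eqref{e:quad} with $V=V_m'$. When $\|p_{m,\theta}\|_T<1$, the first inequality in \eqref{e:quad} and \eqref{e:W} give $\Lambda_n(g_{m,\theta})\le2W(V_m)+4=O(\sqrt\ell)$. Letting $\eps\downarrow0$, we obtain, for each $m$,
\begin{equation}\label{e:fixed}
\limsup_{n\to\infty}\frac{\Delta_n(m)}{\log\log n}\le2\sigma^2\quad\text{almost surely.}
\end{equation}

\emph{Step 4: overestimation.} We have $\RSS_n(m_0)-\RSS_n(m)\le\Delta_n(m)$. Given $\eta>0$, choose $m_1>m_0$ such that $k_m+1\le(1+\eta)(k_m-k_{m_0})$ for $m>m_1$. Use \eqref{e:unif} for $m>m_1$. For $m_0<m\le m_1$, use \eqref{e:fixed} and $k_m-k_{m_0}\ge1$. The left side of \eqref{e:lil} is then at most $2\sigma^2(1+\eta)$, which proves \eqref{e:lil}. Under the condition of part 1, the criterion therefore prefers $m_0$ to all $m>m_0$ at once, almost surely for all large $n$.

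\emph{Step 5: underestimation.} Let $m<m_0$. By compactness and Assumption~\ref{a:des}(2), $\|g_{m,\theta}\|_\mu$ is bounded away from zero on $\Theta_m$. So $\|p_{m,\theta}\|_T$ is at least a positive multiple of $\sqrt T$, while $W(V_m)=O(\sqrt\ell)$ by \eqref{e:W}. The first inequality in \eqref{e:quad} gives $c>0$ such that, almost surely for all large $n$,
\begin{equation}\label{e:under}
\Delta_n(m)\le-cn\qquad(m<m_0).
\end{equation}
Since $\Delta_n(m_0)\ge0$ and $a_n=o(n)$, no such $m$ is selected for large $n$. This completes part 1.

\emph{Step 6: bounded degree.} Under the hypothesis of part 2, Lemma~\ref{l:app} shows that $\theta\mapsto p_{m,\theta}$ has degree bounded in $m$ and $T$. Take $\eps=1/8$. Lemma~\ref{l:ent} gives $H_s(V_m)\le Ck_m(1+s)$. Apply \eqref{e:chain} with $t=k_m+u$, for a fixed $u>0$. For large $T$, with probability at least $1-2e^{-u}$, we get $W(V_m)\le C\sqrt{k_m+u}$ for all $m$ with $k_m\le L^{q+3}$. By \eqref{e:quad} and Proposition~\ref{p:big}, $\sup_m\Delta_n(m)/k_m=O_P(1)$. Since $k_m\le(k_{m_0}+1)(k_m-k_{m_0})$ for $m>m_0$, any $a_n\to\infty$ gives $\Pr(\widehat m_n>m_0)\to0$. Step 5 applies unchanged.
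\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:hq}]
Taking $p=1$ in Assumption~\ref{a:des} gives $n'/n\to\mu(\X)>0$. Put $R_n=\sum_{i\le n}I_iU_i^2$. The martingale differences $I_i(U_i^2-\sigma^2)$ have bounded conditional moments of order $1+\delta/2$, so $R_n/n'\to\sigma^2$ almost surely \citep[Theorem 2.18]{hh}. By Proposition~\ref{p:big}, $\RSS_n(m)\ge R_n-C(\log n)^{q+3}$ for all $k_m\le n$ and large $n$. Since $\log x\le x-1$,
\[
n'\log\frac{\RSS_n(m_0)}{\RSS_n(m)}\le\frac{1+o(1)}{\sigma^2}\,\{\RSS_n(m_0)-\RSS_n(m)\}^+
\]
uniformly in these $m$. Thus \eqref{e:lil} excludes $m>m_0$. For $m<m_0$, \eqref{e:under} gives $\RSS_n(m)/\RSS_n(m_0)\ge1+cn/R_n$, which is bounded away from $1$. As $a_n=o(n)$, these orders are excluded too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:low}]
Assumptions~\ref{a:err} and~\ref{a:des} hold, the latter by Proposition~\ref{p:des}(a). We build classes in which nearly every parameter can pick one out of $(\log n)^{1-o(1)}$ orthogonal functions.

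\emph{Construction.} Let $D_1,D_2,\dots$ be positive integers, to be chosen later. Put
\[
r_l=l!,\qquad N_l=\sum_{h\le l}r_hD_h,\qquad m(l)=\sum_{h\le l}(r_h+1),
\]
so that $m(l)\sim r_l$. Label the orthonormal functions $\sqrt2\cos(\pi\nu x)$, $N_{l-1}<\nu\le N_l$, as $e_{l,a,j}$ with $1\le a\le r_l$ and $0\le j<D_l$. The function $\chi_l(t)=D_l^{-1}\sum_{h=0}^{D_l-1}\cos(2\pi ht)$ equals $1$ at $t=0$ and vanishes at $j/D_l$ for $0<|j|<D_l$. Define
\[
F(x;\theta)=\sum_{l\ge1}\alpha_l\,e^{-12N_l}\sum_{a=1}^{r_l}\sum_{j=0}^{D_l-1}\chi_l(t_{l,a}-j/D_l)\,e_{l,a,j}(x),
\]
where $\theta=(\alpha_1,t_{1,1},\alpha_2,t_{2,1},t_{2,2},\alpha_3,\dots)$. Obtain $\F_m$ by letting the first $m$ coordinates of $\theta$ range over $[-1,1]$ and setting the others to zero. When all variables lie in $\Omega_1$, the $l$th term has modulus at most $2\sqrt2\,N_le^{(3\pi-12)N_l}$. These bounds are summable, so Assumption~\ref{a:an} holds with $\rho=1$ and $\beta=0$. The sequence is admissible.

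\emph{Size of the overfit.} Let $n$ and $l$ tend to infinity in such a way that
\begin{equation}\label{e:pair}
48N_l\le\log n,\qquad\log D_l\sim\log\log n .
\end{equation}
Put $u=\sqrt{2\log D_l}$. For large $n$ we have $e^{-12N_l}\ge n^{-1/4}\ge\sigma u/\sqrt n$. Taking $t_{l,a}=j(a)/D_l$, and $\alpha_h=0$ for $h<l$, shows that $\F_{m(l)}$ contains
\[
g=\frac{\sigma u}{\sqrt n}\sum_{a=1}^{r_l}e_{l,a,j(a)}
\]
for every choice of the indices $j(a)$.

Let $Z_{a,j}=(\sigma\sqrt n)^{-1}\sum_{i\le n}U_ie_{l,a,j}(X_i)$, and let $\Gamma$ be the empirical Gram matrix of the functions $e_{l,a,j}$. In Frobenius norm, $\E\|\Gamma-\mathrm{Id}\|_F^2\le4N_l^2/n$. Given the regressors, $Z$ is $N(0,\Gamma)$. So we may write $Z=\Gamma^{1/2}Z^0$ with $Z^0$ standard normal, and the Euclidean norm of $Z-Z^0$ is $O_P(N_l^{3/2}n^{-1/2})=o_P(1)$.

The maximum of $D_l$ independent standard normal variables has mean $(1+o(1))u$ and variance at most $1$. Hence $\sum_a\max_jZ_{a,j}=(1+o_P(1))r_lu$. Choosing each $j(a)$ to attain the maximum gives
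\begin{equation}\label{e:gain}
\Delta_n(m(l))\ge2\sigma^2u\sum_a\max_jZ_{a,j}-(1+o_P(1))\sigma^2u^2r_l=(2\sigma^2+o_P(1))\,m(l)\log\log n .
\end{equation}
Suppose that $m(l)\le\bar m_n$ and $a_n\le c\log\log n$ along these $n$, with $c<2\sigma^2$. Then $\{\Delta_n(m(l))-a_nm(l)\}/\log\log n\to\infty$ in probability. For each fixed $m$, the corresponding ratio is bounded above, by \eqref{e:fixed}. So $\widehat m_n\to\infty$ in probability along these $n$.

\emph{Part 1.} There is $c<2\sigma^2$ such that $a_n\le c\log\log n$ for infinitely many $n$. Having chosen $D_1,\dots,D_{l-1}$, take such an $n=n_l>n_{l-1}$, so large that $\bar m_{n_l}\ge m(l)$, $96N_{l-1}\le\log n_l$, and
\[
D_l:=\lfloor(\log n_l)/(96r_l)\rfloor\ge(\log n_l)^{1-1/l}.
\]
The pairs $(n_l,l)$ satisfy \eqref{e:pair}, so $\Pr(\widehat m_{n_l}=m_0)\to0$.

\emph{Part 2.} Take $D_l=2^{l^2}$, and let $l=l(n)$ be the largest integer with $48N_l\le\log n$. Since $\log N_{l+1}\sim\log N_l\sim\log D_l$, condition \eqref{e:pair} holds along all $n$. Finally, $\log m(l)=O(l\log l)=o(\log\log n)$, so $m(l)\le\bar m_n$ for large $n$.
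\end{proof}

\appendix
\section{Proof of the auxiliary results}

\begin{proof}[Proof of Lemma~\ref{l:app}]
Let $\omega$ map the unit disc conformally onto $\Omega_\rho$, with $\omega(0)=0$. After a rotation of the disc, $\omega(r)=1$ for some $r\in(0,1)$. If $z\in[-1,1]^d$ and $\zeta\in\Omega_\rho$, then $\zeta z\in\Omega_\rho^d$. So $F(\omega(w)z)=\sum_jc_j(z)w^j$ is holomorphic in the disc and bounded by $B'$, and Cauchy's estimate gives $|c_j(z)|\le B'$.

Let $F_h$ be the homogeneous part of degree $h$ in the Taylor series of $F$ at $0$. For small $w$ we have $F(\omega(w)z)=\sum_h\omega(w)^hF_h(z)$. Since $\omega(0)=0$, the function $c_j$ is a linear combination of $F_0,\dots,F_j$ with constant coefficients. Finally $F(z)=\sum_jc_j(z)r^j$, so we may take $P=\operatorname{Re}\sum_{j\le D}c_jr^j$. The last assertion holds because each $F_h$ inherits the bound on the degree.
\end{proof}

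\begin{proof}[Proof of Lemma~\ref{l:ent}]
Suppose that the separated set has $e^{ku}$ points. We may assume $u\ge1$. Any two of the points make an angle of at least $\eta$. Their inner products with a standard normal vector therefore have opposite signs with probability at least $\eta/\pi$.

Take $s=\lceil2\pi ku/\eta\rceil$ independent normal vectors, so that $k\le s\le8ku/\eta$. The probability that some pair is separated by none of them is at most $\frac12e^{2ku}e^{-s\eta/\pi}<1$. So there are vectors $z_1,\dots,z_s$ for which the polynomials $\langle z_j,P(\theta)\rangle$ take at least $e^{ku}$ sign vectors in $\{-1,1\}^s$. Theorem~\ref{t:wa} gives $e^u\le32eDu/\eta\le Ru$. As $u\le e^{u/2}$, this implies $u\le2\log R$, and then $e^u\le2R\log R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:cpt}]
The function $\Phi(\theta)=\int g_{m,\theta}^2\,d\mu$ is real analytic on $O=(-1-\rho,1+\rho)^{k_m}$. If it vanishes identically, there is nothing to prove. Otherwise apply Theorem~\ref{t:hi}. Since $\Phi\ge0$, in each chart we have $\Phi(\pi(u))=u^{2\alpha}w(u)$, with $\alpha$ a multi-index and $w>0$. By Cauchy's estimates, $g_{m,\pi(u)}=\sum_\nu c_\nu u^\nu$ near $u=0$, with absolute convergence in $L^2(\mu)$.

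For $h\in L^2(\mu)$, the analytic function $u\mapsto\int h\,g_{m,\pi(u)}\,d\mu$ is $O(|u^\alpha|)$. Its derivatives in $u_j$ of order less than $\alpha_j$ therefore vanish on $\{u_j=0\}$. As $h$ is arbitrary, $c_\nu=0$ in $L^2(\mu)$ unless $\nu\ge\alpha$ coordinatewise. Hence $g_{m,\pi(u)}=u^\alpha a(u)$ with $a$ continuous into $L^2(\mu)$, and by continuity $\|a(u)\|_\mu^2=w(u)>0$.

On a compact neighbourhood of $u=0$, the normalized functions thus lie in the compact set $\{\pm a(u)/\|a(u)\|_\mu\}$. Finitely many such neighbourhoods cover the compact set $\pi^{-1}(\Theta_m)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:big}]
We use the recursion of \citet{lw} for the least squares quadratic form. Choose a basis of $\Pol$ that is orthonormal for the squared norm $T^{-4\beta-1}|p|^2$. Let $\varphi_i\in\R^N$ be the vector of its values at $X_i$, multiplied by $I_i$. By \eqref{e:john}, $\varphi_i'\varphi_i\le NT^{4\beta+1}$. Put
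\[
G_n=\mathrm{Id}+\sum_{i\le n}\varphi_i\varphi_i',\qquad S_n=\sum_{i\le n}U_i\varphi_i,\qquad Q_n=S_n'G_n^{-1}S_n,\qquad d_n=\varphi_n'G_n^{-1}\varphi_n .
\]
The matrix $G_n$ is $\Z_{n-1}$-measurable and dominates $G_{n-1}$, so $\E[Q_n|\Z_{n-1}]\le Q_{n-1}+\sigma^2d_n$. Also $d_n=1-\det G_{n-1}/\det G_n$, so that
\[
\sum_{n\le T}d_n\le\log\det G_T\le N\log(1+NT^{4\beta+2})=:\bar d\le CL^{q+1}.
\]
Thus $Q_n+\sigma^2(\bar d-\sum_{i\le n}d_i)$ is a nonnegative supermartingale that dominates $Q_n$ and starts at $\sigma^2\bar d$. The maximal inequality gives $\Pr(\max_{n\le T}Q_n>L^{q+3})\le CL^{-2}$.

If $p$ has coordinate vector $y$, then $\Lambda_n(p)=2y'S_n-y'G_ny+y'y\le Q_n+y'y$. For $p=p_{m,\theta}$ with $k_m\le T^2$, \eqref{e:app} gives $y'y\le C/T$. With \eqref{e:rep}, this proves the first bound, and hence the second for $k_m\le T^2$. For $k_m>T^2$, eventually $\Delta_n(m)\le\sum_{i\le T}U_i^2\le T^2<k_m$.
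\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:mg}]
Define $\xi_i\in\Pol$ by $\langle p,\xi_i\rangle_T=I_i\,p(X_i)$ for all $p\in\Pol$. It is $\Z_{i-1}$-measurable. We first show that for every $A>0$, eventually,
\begin{equation}\label{e:gram}
\max_{0\le n\le T}\Big|\sum_{i\le n}\langle p,\xi_i\rangle_T^2-n\|p\|_\mu^2\Big|\le L^{-A}\|p\|_T^2\qquad\text{for all }p\in\Pol .
\end{equation}
By \eqref{e:john}, $n\|p\|_\mu^2+\|p\|_\infty^2\le(1+N/\lambda)\|p\|_T^2$, and $N/\lambda$ is bounded by a fixed power of $L$. For $n\ge\sqrt T$ we have $\log n\ge L/2$. So Assumption~\ref{a:des}(1), with a sufficiently large exponent, gives the bound $\frac12L^{-A}\|p\|_T^2$ for these $n$. For $n<\sqrt T$, both terms of the difference are nonnegative and at most their values at $\lceil\sqrt T\rceil$. Those values are at most $(2T^{-1/2}+\frac12L^{-A})\|p\|_T^2$. This proves \eqref{e:gram}. Subtracting consecutive values of $n$ also gives $\|\xi_i\|_T^2\le2L^{-A}+1/T\le3L^{-A}$ for $i\le T$.

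Set $\tilde\xi_i=\xi_i$ if
\[
\max_{h\le i}\|\xi_h\|_T^2\le3L^{-A}\quad\text{and}\quad\sum_{h\le i}\langle v,\xi_h\rangle_T^2\le(1+\eps)\|v\|_T^2\ \text{ for all }v\in\Pol,
\]
and set $\tilde\xi_i=0$ otherwise. Then $\tilde\xi_i$ is $\Z_{i-1}$-measurable, and eventually $\tilde\xi_i=\xi_i$ for all $i\le T$. On every sample path, $\sum_{i\le T}\langle v,\tilde\xi_i\rangle_T^2\le(1+\eps)\|v\|_T^2$ for all $v$. Taking the trace gives $\sum_{i\le T}\|\tilde\xi_i\|_T^2\le2N$. We can therefore fix $A$ so large that, for large $T$,
\begin{equation}\label{e:lyap}
\sum_{i\le T}\E\big[\|U_i\tilde\xi_i\|_T^{2+\delta}\,\big|\,\Z_{i-1}\big]\le2KN(3L^{-A})^{\delta/2}\le b^{2+\delta}L^{-2}.
\end{equation}

Define
\[
\zeta_i=U_i\tilde\xi_i\,1\{\|U_i\tilde\xi_i\|_T\le b\},\qquad M_n=\sum_{i\le n}\big(\zeta_i-\E[\zeta_i|\Z_{i-1}]\big).
\]
For a unit vector $v$, the martingale $\langle v,M_n\rangle_T$ has increments bounded by $2b$, and its conditional variances sum to at most $(1+\eps)\sigma^2$. Theorem~\ref{t:fr} gives (a).

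By \eqref{e:lyap}, the probability that $\zeta_i\ne U_i\tilde\xi_i$ for some $i\le T$ is at most $L^{-2}$. Since $U_i\tilde\xi_i$ has conditional mean zero, \eqref{e:lyap} also gives $\sum_{i\le T}\|\E[\zeta_i|\Z_{i-1}]\|_T\le bL^{-2}\le1$. So eventually $\|\sum_{i\le n}U_i\xi_i-M_n\|_T\le1$ for all $n\le T$. For $n\in J_T$, \eqref{e:gram} gives
\[
\sum_{i\le n}\langle p,\xi_i\rangle_T^2\ge(1-\eps)T\|p\|_\mu^2-\eps\|p\|_T^2\ge(1-2\eps)\|p\|_T^2-\lambda|p|^2 .
\]
Substituting both bounds in $\Lambda_n(p)=2\langle p,\sum_{i\le n}U_i\xi_i\rangle_T-\sum_{i\le n}\langle p,\xi_i\rangle_T^2$ proves (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:des}]
By A.~A.~Markov's inequality in each variable, a polynomial of degree at most $D$ has Lipschitz constant at most $qD^2\|p\|_\infty$ on $\X$.

(a) Fix $A$. In this proof $T=2^j$, $L=\log T$ and $D=\lceil AL\rceil$. Define $\Pol$, $N$ and $|\cdot|$ from this $D$ as before, and put $\|p\|_*^2=T\|p\|_\mu^2+|p|^2$. Call a sequence \emph{negligible} if it is $O(L^{-a})$ for every $a$.

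Let $x$ lie in the support of $\mu$. Compare $p(x)$ with the values of $p$ on the ball of radius $t=L^{-a}$ about $x$, and take $\gamma=1/(2a)$. For large $T$,
\[
|p(x)|\le e^{\sqrt L/2}\|p\|_\mu+qD^2t\|p\|_\infty\le\big(T^{-1/2}e^{\sqrt L/2}+qD^2\sqrt N L^{-a}\big)\|p\|_* .
\]
Let $\varphi_i$ be $I_i$ times the vector of values at $X_i$ of a $\|\cdot\|_*$-orthonormal basis. Since $a$ is arbitrary, $\varphi_i'\varphi_i\le h_T$ almost surely, for a negligible nonrandom $h_T$. Also $\E\varphi_i'\varphi_i\le N/T$.

Put $Z_i=\varphi_i\varphi_i'-\E\varphi_i\varphi_i'$, and let $\alpha(r)$ be the mixing coefficients. The Cauchy--Schwarz inequality and the covariance inequality for bounded mixing variables give, for large $T$,
\[
|\E\operatorname{tr}(Z_iZ_{i+r})|\le h_TN/T\quad(r\ge0),\qquad|\E\operatorname{tr}(Z_iZ_{i+r})|\le4N^2\alpha(r)\quad(r\ge1).
\]
Use the first bound for $r$ up to a large multiple of $L$, and the second beyond it. For $n\le T$ we obtain $\E\|\sum_{i\le n}Z_i\|_F^2\le C(LNh_T+N^2/T)$, which is negligible.

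Choose $O(L^{A+1})$ integers from $0$ to $T$, including both ends, with gaps at most $TL^{-A-1}$. By Chebyshev's inequality and the Borel--Cantelli lemma, almost surely for large $T$,
\[
\Big|\sum_{i\le n}I_i\,p(X_i)^2-n\|p\|_\mu^2\Big|\le L^{-A-1}\|p\|_*^2\qquad(p\in\Pol)
\]
at each of these integers $n$. Both terms increase with $n$, so twice this bound holds for all $n\le T$. For $T/2<n\le T$ we have $\|p\|_*^2\le2(n\|p\|_\mu^2+\|p\|_\infty^2)$, and the assumption follows.

(b) Let $p$ have degree at most $D=\lceil A\log n\rceil$. Within distance $1/(2qD^2)$ of a point where $|p|$ is maximal on $\X$, we have $|p|\ge\|p\|_\infty/2$. Hence $\|p\|_\infty^2\le CD^{2q}\|p\|_\mu^2$. The supremum and the Lipschitz constant of $p^2$ are at most $CD^2\|p\|_\infty^2$. The left side in Assumption~\ref{a:des}(1) is therefore $O(n^{1-\kappa}D^{2q+2})\|p\|_\mu^2$, uniformly in $p$, which is enough.
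\end{proof}

\begin{thebibliography}{99}
\bibitem[Bierstone and Milman(1988)]{bm} Bierstone, E. and Milman, P.~D. (1988). Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES}, 67:5--42.
\bibitem[Csisz\'ar and Shields(2000)]{cs} Csisz\'ar, I. and Shields, P.~C. (2000). The consistency of the BIC Markov order estimator. \emph{Ann. Statist.}, 28:1601--1619.
\bibitem[Dacunha-Castelle and Gassiat(1999)]{dg} Dacunha-Castelle, D. and Gassiat, E. (1999). Testing the order of a model using locally conic parametrization: population mixtures and stationary ARMA processes. \emph{Ann. Statist.}, 27:1178--1209.
\bibitem[Dudley(1978)]{dudley} Dudley, R.~M. (1978). Central limit theorems for empirical measures. \emph{Ann. Probab.}, 6:899--929.
\bibitem[Freedman(1975)]{freedman} Freedman, D.~A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.}, 3:100--118.
\bibitem[Gassiat and van Handel(2013)]{gvh} Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. \emph{IEEE Trans. Inform. Theory}, 59:1115--1128.
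\bibitem[Hall and Heyde(1980)]{hh} Hall, P. and Heyde, C.~C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\bibitem[Hannan and Quinn(1979)]{hq} Hannan, E.~J. and Quinn, B.~G. (1979). The determination of the order of an autoregression. \emph{J. Roy. Statist. Soc. Ser. B}, 41:190--195.
\bibitem[Jacobs et~al.(1991)]{jacobs} Jacobs, R.~A., Jordan, M.~I., Nowlan, S.~J., and Hinton, G.~E. (1991). Adaptive mixtures of local experts. \emph{Neural Comput.}, 3:79--87.
\bibitem[Keribin(2000)]{keribin} Keribin, C. (2000). Consistent estimation of the order of mixture models. \emph{Sankhy\=a Ser. A}, 62:49--66.
\bibitem[Lai and Wei(1982)]{lw} Lai, T.~L. and Wei, C.~Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.}, 10:154--166.
\bibitem[Liu and Shao(2003)]{ls} Liu, X. and Shao, Y. (2003). Asymptotics for likelihood ratio tests under loss of identifiability. \emph{Ann. Statist.}, 31:807--832.
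\bibitem[Luukkonen et~al.(1988)]{lst} Luukkonen, R., Saikkonen, P., and Ter\"asvirta, T. (1988). Testing linearity against smooth transition autoregressive models. \emph{Biometrika}, 75:491--499.
\bibitem[Mendes(2026)]{mendes} Mendes, E.~F. (2026). Consistent order selection under non-identifiability and dependence. arXiv:2609.23220.
\bibitem[Rynkiewicz(2012)]{ryn12} Rynkiewicz, J. (2012). General bound of overfitting for MLP regression models. arXiv:1201.0633.
\bibitem[Rynkiewicz(2016)]{ryn16} Rynkiewicz, J. (2016). Asymptotics for regression models under loss of identifiability. \emph{Sankhy\=a A}, 78. arXiv:1309.3912.
\bibitem[van Handel(2011)]{vh} van Handel, R. (2011). On the minimal penalty for Markov order estimation. \emph{Probab. Theory Related Fields}, 150:709--738.
\bibitem[Warren(1968)]{warren} Warren, H.~E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133:167--178.
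\bibitem[Watanabe(2009)]{watanabe} Watanabe, S. (2009). \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.
\bibitem[Zhang and Kileel(2023)]{zk} Zhang, Y. and Kileel, J. (2023). Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.
\end{thebibliography}

\end{document}
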